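\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\title{One Rank per Phase: A Short Proof and a Correction\\ of the UCB-D3 Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The UCB-D3 algorithm of Sankararaman, Basu and Sankararaman lets competing agents learn the stable matching of a serial dictatorship without a central platform. We give a short analysis of its regret, based on one application of Hoeffding's inequality and a counting argument. It recovers all logarithmic terms of the published bound, with the same or smaller constants. The published constant term, however, is incorrect. It is linear in the rank $j$ of the agent, whereas ours grows as $2^j$, and we show that exponential growth occurs on Bernoulli instances. If the communication rounds are spread through each phase instead of being placed at its end, the same proof gives the published inequality in full.
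\end{abstract}

\section{INTRODUCTION}

In a matching market with bandit feedback, agents learn their preferences while competing for the same arms \cite{LMJ}. Sankararaman, Basu and Sankararaman \cite{SBS} introduced UCB-D3, a decentralized algorithm for markets in which all arms rank the agents alike. Their main theorem bounds the regret of the agent of rank $j$ by $O(jK\log(T)/\Delta^2)$ plus a constant that is polynomial in the parameters. Here $K$ is the number of arms, $T$ the horizon and $\Delta$ the smallest relevant gap.

\textbf{Model Overview.} In each round every agent requests an arm, and each arm accepts its best ranked applicant. UCB-D3 runs in phases of doubling length. An agent plays UCB on a set of active arms and then announces the arm it was matched to most often. Lower ranked agents delete that arm for the next phase.

\textbf{Objective.} We look for a simple proof of Theorem~1 of \cite{SBS}, with its explicit constants. That inequality cannot be proved exactly as printed, because it is false. We prove it with a corrected constant term, show that the correction is needed, and prove it as printed after a reordering of the rounds.

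\textbf{Why does the Constant Term Change?} An agent's deletions reflect the announcements of the \emph{previous} phase. Correct information may therefore descend only one rank per phase, and each phase doubles the elapsed time.

\medskip\noindent\textbf{1. Algorithmic Contribution.}

\textbf{Interleaved Communication:} We spread the communication sub-blocks of UCB-D3 evenly through the phase. This adds no rounds and needs no extra information, and it lets correct announcements reach all ranks within one phase.

\medskip\noindent\textbf{2. Technical Contributions.}

\textbf{(i) A Short Proof:} After the last round in which a confidence interval fails, our argument is deterministic. We label each round by the arm that agent $j$ requests and the agent who wins it. Once the deletions are correct, every label except the stable pair occurs $O(\log T)$ times. Within a phase, this shows that agent $j$ announces correctly. Over the whole horizon, it is the regret bound (Theorem~\ref{thm:upper}).

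\textbf{(ii) An Exponential Transient:} On a market with $N$ agents in which $K$ and $1/\Delta$ are polynomial in $N$, the original UCB-D3 can incur regret $\Omega(2^N/N)$ by time $2^{N+1}$ (Theorem~\ref{thm:lower}).

\section{PROBLEM SETTING}

There are $N$ agents and $K\ge\max(N,2)$ arms. Agents are indexed by rank, agent $1$ being the best. In each round every agent plays one arm. Among those who play an arm, the agent of smallest index is \emph{matched} to it and the others are \emph{blocked}. A blocked agent learns that it was blocked and receives $0$. The matches of agent $j$ with arm $k$ yield i.i.d.\ rewards in $[0,1]$ with unknown mean $\mu_{jk}\in(0,1)$, independently across pairs. The means of each agent are distinct. Agents observe only their own outcomes.

\textbf{Stable matching and regret.} The stable arms $a_j$ and the sets $\A_j$ of non-dominated arms are defined recursively by
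\[
\A_j=[K]\setminus\{a_1,\dots,a_{j-1}\},\qquad a_j=\arg\max_{k\in\A_j}\mu_{jk}.
\]
Put $\Delta_{jk}=\mu_{ja_j}-\mu_{jk}$. A round \emph{costs} agent $j$ the amount $\Delta_{jk}$ if it is matched to $k$, and $\mu_{ja_j}$ if it is blocked. Costs are at most $1$ and may be negative. The regret $R_T^{(j)}$ is the expected total cost of rounds $1,\dots,T$. We write $\log$ for the natural logarithm.

\section{UCB-D3 ALGORITHM}

We follow the description in Section~3 of \cite{SBS}, with parameter $\alpha\ge2$. Ties are broken by any rule that uses the agent's own observations and private randomness.

$\bullet$ \textbf{Rank estimation.} In round $t\le N-1$, agents that have not yet been matched play arm $t$, and the others repeat the arm of their first match. Agent $t$ is first matched in round $t$, so all agents learn their ranks.

$\bullet$ \textbf{Phase $i\ge1$.} Every agent has an \emph{active set}, initially $[K]$. The phase consists of $2^{i-1}$ regret-minimization (RM) rounds, grouped into \emph{segments}, and one \emph{sweep} by each of the agents $2,\dots,N$.

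$\diamond$ \textbf{Segment.} In RM round $t$, each agent plays an active arm of largest index $\widehat\mu+\sqrt{2\alpha\log(t)/s}$. Here $s$ is the number of its earlier matches with the arm and $\widehat\mu$ is their average reward. The index is $+\infty$ if $s=0$. When the segment ends, the agent sets its \emph{estimate} to the active arm it was matched to most often in the segment.

$\diamond$ \textbf{Sweep of agent $j$.} For $K$ rounds, agent $j$ plays each arm in turn while all other agents play their estimates. Agent $j$ is blocked exactly on the estimates of agents $1,\dots,j-1$. All remaining arms of $[K]$ form its new active set.

$\bullet$ \textbf{Two schedules.} In the \emph{original schedule} of \cite{SBS}, a phase has one segment, followed by the sweeps of agents $2,\dots,N$. In our \emph{interleaved schedule}, the RM rounds of a phase are split into $N$ segments, possibly empty, whose lengths differ by at most one. Agent $j$ sweeps between segments $j-1$ and $j$.

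\section{REGRET UPPER BOUND}

\textbf{Gaps and the published bound.} As in \cite{SBS}, let
\[
\Delta=\min\{\Delta_{jk}: j\in[N],\ k\in\A_{j+1}\}>0,\qquad
i^*=\min\Big\{i\ge1:\ \frac{20NK\alpha i}{\Delta^2}\le2^{i-1}\Big\}.
\]
Thus $2^{i^*}=O(y\log y)$ for $y=\alpha NK/\Delta^2$. With $g(d)=(9\alpha\log T+178T^{-4\alpha})/d^2+1+T^{2-4\alpha}$, Theorem~1 of \cite{SBS} asserts for the original schedule that
\begin{multline}\label{eq:published}
R_T^{(j)}\le 2(j-1)(\log_2T+1)+\mu_{ja_j}\sum_{l<j}\sum_{k\in\A_j}g(\Delta_{lk})+\sum_{k\in\A_{j+1}}\Delta_{jk}\,g(\Delta_{jk})\\
+N+j\big(2^{i^*}+i^*+4(NK)^2+3NK\big)+2NK\,T^{4-2\alpha}.
\end{multline}

\begin{theorem}\label{thm:upper}
For every instance, $\alpha\ge2$, $j\in[N]$ and $T\ge1$,
\begin{multline}\label{eq:ours}
R_T^{(j)}\le
\underbrace{2(j-1)\log_2T}_{\text{blocked in sweeps}}
+\underbrace{\mu_{ja_j}\sum_{l<j}\sum_{k\in\A_j}\Big(\frac{8\alpha\log T}{\Delta_{lk}^2}+1\Big)}_{\text{blocked in RM rounds}}\\
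+\underbrace{\sum_{k\in\A_{j+1}}\Delta_{jk}\Big(\frac{9\alpha\log T}{\Delta_{jk}^2}+1\Big)}_{\text{matched to worse arms}}
+\;c_j\,2^{i^*},
\end{multline}
where $c_j=2^j/7$ for the original schedule and $c_j=j$ for the interleaved schedule.
\end{theorem}

\begin{corollary}\label{cor:published}
Under the interleaved schedule, \eqref{eq:published} holds for all $j$ and $T$. Under the original schedule, it holds for all $T$ if $j\le5$, and for every $j$ once $T$ is large enough in terms of the instance and $\alpha$.
\end{corollary}

Indeed, \eqref{eq:ours} implies \eqref{eq:published} term by term when $c_j\le j$, and $2^j/7\le j$ for $j\le5$. For $j\ge2$, the second term of \eqref{eq:published} exceeds that of \eqref{eq:ours} by at least $\alpha\mu_{ja_j}\log T$, which eventually exceeds $c_j2^{i^*}$.

\textbf{Proof sketch of Theorem~\ref{thm:upper}.} Wait until the segments are long and no confidence interval fails again. If agents $1,\dots,l$ have the correct active sets, then in each RM round either agent $l$ gets $a_l$, or one of these agents is matched to an arm worse than its stable arm. UCB makes such matches rare, so agent $l$ estimates correctly. The next sweep then corrects the active set of agent $l+1$. Reaching rank $j$ takes $j-1$ segments, which is $j-1$ phases in the original schedule and at most one phase in the interleaved one. The same count bounds all later costs. Appendix~\ref{app:upper} contains the complete proof.

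\section{REGRET LOWER BOUND}

The next result concerns UCB-D3 itself, not arbitrary algorithms.

\begin{theorem}\label{thm:lower}
Fix $\alpha\ge2$ and use the original schedule. For all sufficiently large $N$ and any tie-breaking rule, there are a Bernoulli instance with $K=N^4$ and $\Delta\ge N^{-13}$, an agent $j$ and a horizon $T\le2^{N+1}$ such that
\[
R_T^{(j)}\ge\frac{2^N}{32N}.
\]
\end{theorem}

For these parameters the right side of \eqref{eq:published} is $O(N^{33})$. This gives the following.

\begin{corollary}
Inequality \eqref{eq:published} is false in general for the original schedule. Moreover, for that schedule $c_j$ in \eqref{eq:ours} cannot be replaced by $\gamma^j\,\mathrm{poly}(N,K,1/\Delta)$ with $1\le\gamma<2$.
\end{corollary}

In the instance, agent $j$ likes $a_{j-1}$ best, and its own stable arm is hidden among many arms of almost equal mean. Until $a_{j-1}$ is deleted, UCB samples these arms too rarely to find $a_j$. The proof is in Appendix~\ref{app:lower}.

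\subsection{Comment on the Gap in the Published Proof}

The bound on the probability of a bad phase in \cite[Appendix~B.5]{SBS} considers the first phase from which agents $1,\dots,j-1$ behave correctly. It takes the active set of agent $j$ to be correct already in that phase. But this set was computed from the estimates of the phase before, which may be wrong. One phase per rank is therefore unaccounted for. By Theorem~\ref{thm:upper}, the asymptotic rate claimed in \cite{SBS} is unaffected.

\section{RELATED WORK}

Liu, Mania and Jordan \cite{LMJ} formulated stable regret and analyzed a centralized UCB algorithm. Basu, Sankararaman and Sankararaman \cite{BSS} extended UCB-D3 to more general markets by letting agents also delete arms on which they are often blocked. This changes the dynamics, and Theorem~\ref{thm:lower} makes no claim about their algorithm. Maheshwari, Mazumdar and Sastry \cite{MMS} obtain logarithmic regret without communication rounds. For serial dictatorship, Wang and Li \cite{WL} achieve the better rate $O(N\log(T)/\Delta^2+K\log(T)/\Delta)$ with a different algorithm that uses the horizon. Their agents update in rank order within one communication block, which serves the same purpose as our interleaving.

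Several of our ingredients are known. Lemma~\ref{lem:ucb} is the standard UCB count of Auer, Cesa-Bianchi and Fischer \cite{ACF}. The induction on rank, and the charging of collisions to the exploration of better ranked agents, come from \cite{SBS}. Bubeck, Munos and Stoltz \cite{BMS} studied the most played arm of UCB as a recommendation. Waiting for a random phase after which recommendations are reliable, and then letting them spread, follows the gossip analysis of Chawla et al.\ \cite{CSGS}. The chain of hidden arms in Theorem~\ref{thm:lower} is in the spirit of pointer chasing \cite{NW}.

\subsection{Comparison with the Earlier Analysis}

The only earlier analysis of UCB-D3 itself that we know is Appendix~B of \cite{SBS}. It defines a freezing time for each agent through a three-part condition on phases. It analyzes UCB twice, in expectation for the regret and in probability for each phase. It then runs two recursions over the agents, for the mean and the exponential moment of the freezing times. We use a single random phase, defined from the reward sequences without reference to the agents' play. One deterministic count replaces both analyses of UCB, and one convergent series replaces both recursions.

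\section{CONCLUSION}

The regret of UCB-D3 can be bounded by counting matches after the last confidence failure. The count shows a delay of one segment per rank. With one segment per phase, the resulting transient is exponential in the rank in the worst case. With interleaved sweeps, the published bound holds as stated.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Notation and Definitions}

Draw an infinite reward sequence for each agent--arm pair in advance, and let $\widehat\mu_{lk,s}$ be the average of the first $s$ rewards of the pair $(l,k)$. Call round $t$ \emph{good} if
\[
|\widehat\mu_{lk,s}-\mu_{lk}|\le\sqrt{2\alpha\log(t)/s}\qquad\text{for all } l\in[N],\ k\in[K],\ 1\le s<t,
\]
and \emph{bad} otherwise. Round $1$ is good. By Hoeffding's inequality \cite{H}, an average of $s$ independent $[0,1]$-valued variables differs from its mean by more than $r$ with probability at most $2e^{-2sr^2}$. Hence
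\begin{equation}\label{eq:bad}
\mathbb P(t\text{ is bad})\le2NK\,t^{1-4\alpha}\le2NK\,t^{-7}.
\end{equation}
Say that agent $l$ is \emph{locked} when its active set is $\A_l$. Put $x=\alpha/\Delta^2\ge2$ and $u(t)=8x\log t+1$.

\subsection{Counting Matches}

\begin{lemma}\label{lem:ucb}
Suppose $d=\mu_{la}-\mu_{lk}>0$. Among the good RM rounds up to time $t$ in which arm $a$ is active for agent $l$, at most $8\alpha\log(t)/d^2+1$ match $l$ to $k$.
\end{lemma}

\begin{proof}
Consider the last such match, and let $s$ be the number of all earlier matches of $l$ to $k$. In this round the index of $a$ is at least $\mu_{la}$, and hence so is the index of $k$. If $s\ge1$, the index of $k$ is also at most $\mu_{lk}+2\sqrt{2\alpha\log(t)/s}$. Therefore $s\le8\alpha\log(t)/d^2$.
\end{proof}

\begin{lemma}\label{lem:label}
Let $W\subseteq[t]$ be a set of good RM rounds in which agents $1,\dots,j$ are locked. Label each round of $W$ by $(l,k)$, where $k$ is the arm played by agent $j$ and $l$ is the agent matched to $k$.
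\begin{enumerate}
\item[(a)] All labels lie in $[j]\times\A_j$. Each label $(l,k)\ne(j,a_j)$ occurs at most $8\alpha\log(t)/\Delta_{lk}^2+1\le u(t)$ times.
\item[(b)] If $|W|>jKu(t)$, then $a_j$ is the unique most matched arm of agent $j$ in $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $l\le j$ by the matching rule, and $k\in\A_j$ since $j$ is locked. If $(l,k)\ne(j,a_j)$, then $k\in\A_{l+1}$, so $\Delta_{lk}\ge\Delta$. Since $a_l$ is active for $l$, Lemma~\ref{lem:ucb} gives (a). In (b), one of the at most $jK$ labels occurs more than $u(t)$ times, and by (a) only $(j,a_j)$ can do so.
\end{proof}

\subsection{Locking}

Fix the agent $j$. Phase $i$ starts no earlier than round $2^{i-1}$ and ends at round
\[
E_i=N-2+2^i+i(N-1)K\le2^i+iNK.
\]
By definition $2^{i^*}\ge40NKx\,i^*$, so $i^*\ge11$ and $2^{i^*}\ge j^2$. The sequence $2^i/i$ is nondecreasing. For $i\ge i^*-2$ we therefore have
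\begin{equation}\label{eq:end}
2^i\ge10NKx\,i\ge20NKi,\qquad E_i\le1.05\cdot2^i,\qquad \log E_i\le0.7\,i.
\end{equation}

Let $q\in\{1,N\}$ be the number of segments per phase. We choose an integer $h\ge i^*-1$ with $2^{h-1}/(qh)\ge6jKx$.
\begin{itemize}
\item \emph{Original schedule.} Take $h=i^*-1$. Then $2^{h-1}/h\ge2^{i^*-2}/i^*\ge10NKx$.
\item \emph{Interleaved schedule.} Take $h$ with $0.45\,j2^{i^*}<2^h\le0.9\,j2^{i^*}$. Then $i^*-1\le h\le1.5\,i^*$, so $2^{h-1}/(Nh)\ge0.225\,j\cdot40Kx/1.5=6jKx$.
\end{itemize}
Each segment of a phase $i\ge h$ thus has length at least
\begin{equation}\label{eq:long}
\lfloor2^{i-1}/q\rfloor>6jKx\,i-1\ge jK(5.6\,x\,i+1)\ge jK\,u(E_i).
\end{equation}

Let $\sigma$ be the least $i\ge h$ such that all rounds of phases $i,i+1,\dots$ are good. It is almost surely finite, by \eqref{eq:bad} and the Borel--Cantelli lemma. Number the segments $1,2,\dots$ consecutively from the start of phase $\sigma$.

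\begin{lemma}\label{lem:lock}
For $l\le j$ and $n\ge l$, agent $l$ is locked in segment $n$ and ends it with estimate $a_l$.
\end{lemma}

\begin{proof}
We use induction on $l$. Agent $1$ is always locked. Under either schedule, agent $l\ge2$ sweeps between segments $l-1$ and $l$. In this sweep and all its later ones, agents $1,\dots,l-1$ play $a_1,\dots,a_{l-1}$ by the induction hypothesis. So agents $1,\dots,l$ are all locked from segment $l$ on. By \eqref{eq:long} and Lemma~\ref{lem:label}(b), agent $l$ ends each of these segments with estimate $a_l$.
\end{proof}

\subsection{Regret Decomposition}

Let $\tau=E_{\sigma+j-2}$ for the original schedule and $\tau=E_\sigma$ for the interleaved one. After round $\tau$, all rounds are good and all segments have number at least $j$. Every phase begins with a segment. By Lemma~\ref{lem:lock}, agents $1,\dots,j$ are therefore locked in all later segments and have estimates $a_1,\dots,a_j$ in all later sweeps. We split the cost to agent $j$ into three parts.

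\textbf{RM rounds in $(\tau,T]$.} A round labeled $(l,k)$ costs $\mu_{ja_j}$ if $l<j$, and $\Delta_{jk}$ if $l=j$. By Lemma~\ref{lem:label}(a), these rounds contribute at most the second and third terms of \eqref{eq:ours}, with $8\alpha$ in place of $9\alpha$.

\textbf{Sweeps in $(\tau,T]$.} The phases involved satisfy $2\le i\le\log_2T+1$, so there are at most $\log_2T$ of them. In each, agent $j$ is blocked $j-1$ times in its own sweep and once in the sweep of each of the agents $2,\dots,j-1$. This costs at most the first term of \eqref{eq:ours}. In its own sweep it is also matched once to each $k\in\A_{j+1}$. Since $\log_2T\le\alpha\log(T)/\Delta_{jk}^2$, raising $8\alpha$ to $9\alpha$ in the third term pays for these matches. In all other sweep rounds it is matched to $a_j$.

\textbf{Rounds up to $\tau$.} These cost at most $\tau$. If $\sigma>h$, then phase $\sigma-1$ contains a bad round $t$, and $2^\sigma\le4t$. By \eqref{eq:bad} and \eqref{eq:end},
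\[
\E[2^\sigma]\le2^h+\sum_{t\ge2}4t\cdot2NK\,t^{-7}\le2^h+NK\le1.01\cdot2^h.
\]
Using $E_i\le1.05\cdot2^i$, we obtain
\[
\E[\tau]\le
\begin{cases}
1.07\cdot2^{h+j-2}\le(2^j/7)\,2^{i^*}&\text{for the original schedule,}\\
1.07\cdot2^{h}\le j\,2^{i^*}&\text{for the interleaved schedule.}
\end{cases}
\]
Adding the three parts proves Theorem~\ref{thm:upper}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Throughout, $N$ is large in terms of $\alpha$, and implied constants depend only on $\alpha$.

\subsection{A Random Instance}

Let $K=N^4$, $\varepsilon=N^{-2}$, $\delta=N^{-13}$ and $T=E_N\le2^{N+1}$. Choose a sequence of distinct arms $a_1,\dots,a_N$ uniformly at random, and set
\[
\mu_{jk}=\begin{cases}
1/2+\varepsilon&\text{if } j\ge2\text{ and }k=a_{j-1},\\
1/2&\text{if } k=a_j,\\
1/2-k\delta&\text{otherwise.}
\end{cases}
\]
The means of agent $j$ are distinct, its stable arm is $a_j$, and $\Delta\ge\delta$. Let the $s$-th reward of the pair $(j,k)$ be $\mathbf 1\{U_{jks}\le\mu_{jk}\}$, where the $U_{jks}$ are uniform on $[0,1]$ and independent of each other and of the chosen arms.

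For each $j$, define the \emph{$j$-th comparison run} by changing $\mu_{ja_j}$ to $1/2-a_j\delta$, keeping the same $U$ and the same tie-breaking randomness, and recording only agents $1,\dots,j$. An agent is never affected by agents of larger index. This run therefore depends on the chosen arms only through $a_1,\dots,a_{j-1}$.

Let $G$ be the event that the following three conditions hold.
\begin{enumerate}
\item[(G1)] Every round $t\ge N$ of the true run is good. In particular, every RM round is good.
\item[(G2)] No $U_{ja_js}$ with $j\le N$ and $s\le N^7$ lies in $(1/2-K\delta,1/2]$.
\item[(G3)] For every $j$, none of the agents $1,\dots,j$ has estimate $a_j$ in the first $N$ phases of the $j$-th comparison run.
\end{enumerate}
By \eqref{eq:bad}, (G1) fails with probability at most $2N^5\sum_{t\ge N}t^{-7}=O(1/N)$. Condition (G2) fails with probability at most $N^8K\delta=1/N$. For (G3), condition on $a_1,\dots,a_{j-1}$, on $U$ and on the tie-breaking randomness. The at most $N^2$ estimates in question are then fixed, while $a_j$ is uniform on $K-j+1$ arms. So (G3) fails with probability at most $N^3/(K-N)$. Hence $\mathbb P(G)\ge1/2$.

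\subsection{Information Descends One Rank per Phase}

\begin{lemma}\label{lem:slow}
On $G$, for every $j\le N$, none of the agents $1,\dots,j$ has estimate $a_j$ in phases $1,\dots,j$ of the true run.
\end{lemma}

\begin{proof}
We use induction on $j$, and first show that agent $j$ is matched to $a_j$ at most $N^7$ times by the end of phase $j$. For $j=1$ this holds because $E_1\le N^7$. For $j\ge2$, the induction hypothesis shows that $a_{j-1}$ is active for agent $j$ in the RM rounds of phases $1,\dots,j$. By (G1) and Lemma~\ref{lem:ucb}, at most $8\alpha\log(T)/\varepsilon^2+1=O(N^5)$ of these rounds match $j$ to $a_j$. There are at most $N+N^2K=O(N^6)$ other rounds, which proves the bound.

By (G2), every reward received by agents $1,\dots,j$ up to the end of phase $j$ is thus unchanged when $\mu_{ja_j}$ is lowered to $1/2-a_j\delta$. For these agents, the true run and the $j$-th comparison run coincide round by round until then. Now apply (G3).
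\end{proof}

\subsection{A Blocked Agent}

Assume $G$. By Lemma~\ref{lem:slow}, the estimate of agent $N-1$ in phase $N-1$ is not $a_{N-1}$. Let $m\le N-1$ be the first agent whose estimate in that phase is not its stable arm. In the $2^{N-1}$ RM rounds of phase $N$, agents $1,\dots,m$ are locked, and $a_m$ is active for agent $m+1$.

Put $v=8\alpha\log(T)/\delta^2+1=O(N^{27})$. By Lemma~\ref{lem:label}(a), agent $m$ is matched to $a_m$ in all but at most $NKv$ of these rounds. So agent $m+1$ is matched to $a_m$ in at most $NKv$ of them. It prefers $a_m$ to every other arm by at least $\varepsilon\ge\delta$, so by Lemma~\ref{lem:ucb} it is matched to other arms in at most $Kv$ of them. It is therefore blocked at least $2^{N-1}-(N+1)Kv\ge2^{N-2}$ times.

Each blocked round costs $1/2$. On every outcome, whether or not $G$ holds, every round costs each agent at least $-\varepsilon$. Averaging over the instance,
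\[
\E\Big[\sum_{j=1}^N R_T^{(j)}\Big]\ge\mathbb P(G)\,2^{N-3}-N\varepsilon T\ge2^{N-4}-\frac{2^{N+1}}{N}\ge2^{N-5}.
\]
Hence some choice of $a_1,\dots,a_N$ and some agent $j$ satisfy $R_T^{(j)}\ge2^N/(32N)$. \qed

\end{document}
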